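# Sharp Minimax Rates for Group Testing under Errors in Group Membership Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantitative group testing, the loads of $p$ samples, at most $s$ of them defective, are inferred from noisy measurements of $n$ pools. Banerjee, Srivastava, Saunderson and Rajwade allow $r$ pools to be mixed wrongly, and treat the resulting errors as arbitrary outliers. We determine how much can be gained by using the fact that these errors come from wrong memberships. For fixed $s$, polynomially large $p$ and $\sqrt{n\log p}\le r\le cn$, the minimax estimation error at noise level $\sigma$ has order
$$\sigma\,\frac rn\Big(\frac{n}{r^2}\Big)^{1/2^{s+1}}.$$
For arbitrary outliers, the last factor is only logarithmic. If a wrong pool has at most $k$ bit-flips and $r\le n^{3/4}$, then $2^s$ is replaced by the volume of a Hamming ball of radius $k$. For single bit-flips in a small fixed fraction of pools the exponent changes again, and the rate is $\sigma n^{-1/(4s-2)}$ for $s\ge5$. In each regime we also find the smallest load at which the defective samples can be identified. The lower bounds hold for every pooling matrix. Finally, the gain over arbitrary outliers is at most polylogarithmic once $s$ exceeds about $2\log_2\log n$.

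## I. Introduction

Group testing saves tests by measuring mixtures of samples [5]. In its quantitative form, sample $j$ has a real-valued load $\beta^*_j$, which is zero unless the sample is defective. Each measurement is a noisy linear combination of the loads. The decoder knows which samples were meant to enter each pool, but some pools may have been prepared differently.

**Problem Motivation:** Banerjee et al. [1] write the measurements as $y=A\beta^*+\delta^*+\eta$. Here $A$ is the specified matrix, $\hat A$ is the matrix actually used, and $\delta^*=(\hat A-A)\beta^*$ has at most $r$ non-zero entries. They bound the error of the robust Lasso by $O_P(\sigma(s+r)\sqrt{\log p/n})$. They also derive tests for defective samples when $n=\omega(((s+r)\log p)^2)$.

For tractability, they estimate $\delta^*$ as a free parameter [1, Remark 6 on Theorem 4]. However, each $\delta_i^*$ is twice a signed sum of the unknown loads, so a wrong pool still carries information about $\beta^*$. We ask how much that information is worth.

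**Related Work:** For arbitrary sparse $\delta^*$, the analysis of the robust Lasso [11] was sharpened in [4]. For sub-Gaussian designs, Thompson [12] attains error of order
$$\sigma\sqrt{s\log(ep/s)/n}+\sigma(r/n)\log(n/r).\tag{1}$$
Only logarithmic factors can be removed from the second term. Indeed, with one defective sample at a known position, arbitrary $\delta^*$ gives the mean-shift model. Kotekal and Gao [9] show that its minimax error has order $\sigma(r/n)/\sqrt{\log(er^2/n)}$ for $\sqrt n<r\le n/4$.

The sequel [2] to [1] uses the form of $\delta^*$ to correct pools that a test has flagged. In our hardest instances, the errors can be far below the noise level of a single pool. Random losses of samples from pools have also been studied for binary signals [10], [14].

**Misclassified Covariates and Finite Mixtures:** Hahn and Xia [7] view regression on a misclassified covariate as a finite mixture. They show identifiability, and observe numerically that efficiency deteriorates for small effects. Two-component contamination is studied in [6].

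A general $N$-component Gaussian location mixture can be estimated at the optimal rate $n^{-1/(4N-2)}$ [8], [13]. That result does not determine our rates, because our mixtures have up to $2^s$ atoms tied to only $s$ parameters. From [8], [13] we borrow moment matching and the use of test functions that vanish at atoms. From [9] we borrow the idea of fitting a deconvolved empirical characteristic function.

**Overview of contributions:** We prove lower bounds for every pooling matrix (Theorem 1). We match them for the Rademacher matrix of [1] (Theorem 2). We find the different exponent for single bit-flips in a fixed fraction of pools (Theorem 3), and show that the gain fades as $s$ grows (Theorem 4). To our knowledge, these are the first sharp rates for this model when $r\gg\sqrt{n\log p}$. They are also the first to beat the arbitrary-outlier rate by a power of $n$.

**Notations:** We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\mathrm i=\sqrt{-1}$. The Fourier transform of a measure is $\hat\mu(\omega)=\int e^{\mathrm i\omega x}\mu(dx)$. For a sign vector $a$, the set $\mathcal B(a)$ consists of the sign vectors within Hamming distance $k$ of $a$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$. They may change between occurrences.

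**Organization of the paper:** Sec. II defines the problem, Sec. III states the results, Sec. IV compares the rates, and Sec. V concludes. The proofs are in Appendices A–C.

## II. Problem Formulation

### A. Basic Noise Model

We use the centered model of [1], with specified matrix $A\in\{\pm1\}^{n\times p}$. The load vector $\beta^*\in\mathbb R^p$ has at most $s$ non-zero entries, whose sizes are unrestricted. The noise is $\eta\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma$ known. Throughout, $s,k\ge1$, $p\ge2s+1$, $n\ge3$ and $1\le r\le n$.

### B. Model Mismatch Errors

An *$(r,k)$-mechanism* is a possibly randomized rule that maps $(A,\beta^*)$ to a matrix $\hat A\in\{\pm1\}^{n\times p}$. This matrix differs from $A$ in at most $r$ rows, and in at most $k$ entries of each row. The decoder sees $A$ and
$$y=\hat A\beta^*+\eta,$$
where $\eta$ is independent of $(A,\hat A)$. Only flips at defective samples matter, so $k\ge s$ allows a wrong pool to be arbitrary. The simulations in [1] have $k=1$.

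### C. Performance Measures

- The **estimation error** $\mathcal E$ is the infimum of all $\tau$ for which some estimator satisfies $P(\|\hat\beta-\beta^*\|_2\le\tau)\ge0.9$.
- The **identification limit** $\mathcal D$ is the infimum of all $\tau$ for which some decoder returns $\operatorname{supp}\beta^*$ with probability at least $0.9$ whenever all non-zero loads satisfy $|\beta^*_j|\ge\tau$.

Both guarantees must hold uniformly over $s$-sparse $\beta^*$ and $(r,k)$-mechanisms. Our answers use the quantities
$$N_{q,k}\triangleq\sum_{l=0}^{\min(k,q)}\binom ql,\qquad \psi_N(L)\triangleq\sqrt{\frac Ln}+\Big(\frac rn\Big)^{1-1/N}\Big(\frac Ln\Big)^{1/(2N)}.$$
Note that $N_{q,1}=q+1$, and that $N_{q,k}=2^q$ for $k\ge q$.

## III. Limits of Estimation and Identification

### A. A Lower Bound for Every Pooling Matrix

**Theorem 1 (Lower Bound).** For every $A\in\{\pm1\}^{n\times p}$, deterministic or random,
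$$\mathcal D\ge c\sigma\,\psi_{N_{s-1,k}}(\log p),\qquad \mathcal E\ge c\sigma\big[\psi_{N_{s,k}}(1)+\psi_{N_{s-1,k}}(\log p)\big].\qquad\blacksquare$$

**Remarks on Theorem 1:**

1. The idea is visible for $s=1$ and $\sigma=1$. A load $t+\Delta$, flipped in a fraction $\Delta/(t+\Delta)$ of pools, gives the same mean as an unflipped load $t-\Delta$. The variances differ by $4\Delta t$. Setting $\Delta/t\asymp r/n$ and $\Delta t\asymp n^{-1/2}$ gives $\Delta\asymp(r/n)^{1/2}n^{-1/4}$.
2. In general, each further pattern that a wrong pool can take allows one more moment to be matched. For identification, one defective sample is hidden by the other $s-1$.
3. All our lower bounds use only non-negative loads.

### B. An Estimator that Attains the Bound

Rescale so that $\sigma=1$. Put $\Omega=2^{s+1}$ and $\varepsilon=2\cdot4^sr/n$. For $T\subseteq[p]$ and $a\in\{\pm1\}^T$, let $I_{T,a}$ be the set of rows of $A$ that equal $a$ on $T$. Define
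$$\phi_{T,a}(\omega)\triangleq\frac{e^{\omega^2/2}}{|I_{T,a}|}\sum_{i\in I_{T,a}}e^{\mathrm i\omega y_i},$$
with value zero if $I_{T,a}$ is empty.

For $\beta$ supported in $T$, let $\mathcal M_\varepsilon(\beta,a)$ be the set of laws of $b\cdot\beta$, where $b$ is a random element of $\mathcal B(a)$ with $P(b=a)\ge1-\varepsilon$. The misfit of $\beta$ on $T$ is
$$d_T(\beta)\triangleq\max_{a\in\{\pm1\}^T}\ \min_{\mu\in\mathcal M_\varepsilon(\beta,a)}\ \sup_{|\omega|\le\Omega}|\phi_{T,a}(\omega)-\hat\mu(\omega)|.$$

> **Algorithm 1: Fitting the pools pattern by pattern**
>
> **Input:** $y,A,s,k,r$ and a sufficiently large constant $K=K(s)\ge4\cdot16^s$.
>
> 1. Find $\hat\beta$ subject to
>    - $\mathsf{C0}$: $\|\hat\beta\|_0\le s$;
>    - $\mathsf{C1}$: $d_T(\hat\beta)<K\sqrt{\log p/n}$ for all $T\supseteq\operatorname{supp}\hat\beta$ with $|T|\le2s$;
>    - $\mathsf{C2}$: $d_T(\hat\beta)<K/\sqrt n$ for $T=\operatorname{supp}\hat\beta$.
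> 2. For identification at level $\tau$, also impose $\mathsf{C3}$: every non-zero entry satisfies $|\hat\beta_j|\ge\tau$.
> 3. Return $\hat\beta$ and its support. Return $0$ if no vector is feasible.

The misfit is continuous and its constraints are strict. One may therefore take the first feasible vector in an enumeration of $\mathbb Q^p$, which makes the output measurable.

**Theorem 2 (Minimax Rates).** Let $A$ have i.i.d. Rademacher entries, and let $n\ge C\log p$ and $r\le cn$.

1. If $k\ge s$, or if $r\le n^{3/4}$, then
$$\mathcal D\asymp\sigma\,\psi_{N_{s-1,k}}(\log p),\qquad \mathcal E\asymp\sigma\big[\psi_{N_{s,k}}(1)+\psi_{N_{s-1,k}}(\log p)\big].$$
2. In all cases, $\max(\mathcal D,\mathcal E)\le C\sigma\,\psi_{2N_{s,k}-1}(\log p)$.

Algorithm 1 attains the upper bounds. $\blacksquare$

**Remarks on Theorem 2:**

1. Let $p$ be polynomial in $n$, and let $r\ge n^{1/2+x}$ for a fixed $x>0$. Then Algorithm 1 beats the minimax error for arbitrary $r$-sparse $\delta^*$ by a power of $n$.
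2. In the regimes of part 1, no pooling matrix improves on the Rademacher matrix by more than a constant factor.
3. The value of $r$ need not be known. Run Algorithm 1 with the smallest positive integer for which it is feasible. The feasible sets increase with $r$, so the same proof applies.
4. Algorithm 1 is an exhaustive search. Its purpose is to show that the lower bound is sharp.

### C. Single Bit-flips in a Fixed Fraction of Pools

For $k=1$ and $r\asymp n$, Theorem 1 suggests the rate $n^{-1/(2s+2)}$. General mixture theory suggests $n^{-1/(4s+2)}$. The true rate lies strictly between them.

**Theorem 3 (Single Bit-flips).** Under the assumptions of Theorem 2, let $k=1$, $s\ge5$ and $r\ge f_{adv}n$ for a fixed $f_{adv}>0$. Then, with constants depending on $s$ and $f_{adv}$,
$$\mathcal D\asymp\sigma\Big(\frac{\log p}n\Big)^{\frac1{4s-6}},\qquad \mathcal E\asymp\sigma\Big[n^{-\frac1{4s-2}}+\Big(\frac{\log p}n\Big)^{\frac1{4s-6}}\Big].$$
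The lower bounds hold for every $A$, and Algorithm 1 attains the upper bounds. $\blacksquare$

**Remarks on Theorem 3:**

1. Some restriction on $r$ is therefore necessary in Theorem 2(1) when $k<s$.
2. The hardest loads form a rapidly increasing geometric sequence. All but two of them can then match two moments each.

### D. A Growing Number of Defective Samples

**Theorem 4 (Saturation).** Let $m=\lceil\log n\rceil$. Suppose that $s\ge m+1$, or that $\min(k,s-1)\ge\log_2(2m^2)$. Then, for every $A$ and an absolute constant $c>0$,
$$\min(\mathcal D,\mathcal E)\ge\frac{c\,\sigma r}{n\log^{3/2}n}.\qquad\blacksquare$$

**Remarks on Theorem 4:**

1. Whenever the second term of (1) dominates, ignoring the form of $\delta^*$ now costs a factor of at most $O(\log^{5/2}n)$. For unrestricted wrong pools, about $2\log_2\log n$ defective samples suffice for this conclusion. For single bit-flips, about $\log n$ suffice.
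2. The power $3/2$ also occurs for one-sided mean shifts [3]. Here the shifts must in addition be realized by flips of one fixed load vector.

## IV. Comparison of Rates

The table gives the order of $\mathcal E/\sigma$ for fixed $s\ge5$ and $p$ polynomial in $n$.

| Errors in the wrong pools | $r=\lfloor n^{3/4}\rfloor$ | $r/n$ a small constant |
|---|---|---|
| Arbitrary $\delta^*$ [9], [12] | $n^{-1/4}$, up to logarithms | no polynomial decay |
| Arbitrary memberships ($k\ge s$) | $n^{-1/4-1/2^{s+2}}$ | $n^{-1/2^{s+1}}$ |
| One bit-flip ($k=1$) | $n^{-1/4-1/(4s+4)}$ | $n^{-1/(4s-2)}$ |

The error bound of [1] does not tend to zero in either column.

## V. Conclusion

For fixed $s$, membership errors are polynomially less harmful than arbitrary outliers. The size of the gain is governed by the number of patterns a wrong pool can take. Three questions remain open:

1. What is the exact rate for $k<s$ and $r>n^{3/4}$, outside Theorem 3? Theorems 1 and 2(2) bracket it.
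2. What is the sharp dependence of the constants on $s$? Ours deteriorate rapidly.
3. Can a practical algorithm attain these rates?

## Appendix A: Overview of Proofs

We set $\sigma=1$. Pools with the same specified pattern produce a Gaussian mixture with one dominant atom. For the lower bounds, we take the flip probabilities from the coefficients of a divided difference. For the upper bounds, we construct a band-limited function that separates the dominant atoms of two candidates and is small on the remaining atoms. When $r\asymp n$, the sharp exponents require a careful choice of the pattern on which this function is tested.

## Appendix B: Proofs of the Lower Bounds

Put $\alpha=r/(10n)$. For $u\in\mathbb R^q$, $b\in\{\pm1\}^q$ and a sign function $\theta$, write
$$x_b^\pm=b\cdot u\pm\Delta\theta(b).$$
We call $b\cdot u$ the *center* of these two points.

**Definition 1.** A vector $u\in[\Delta,\infty)^q$ is a *$(\Delta,\kappa)$-mask* if the following holds for $\theta\equiv1$ and, when $q\ge1$, also for $\theta(b)=b_1$. For every $a\in\{\pm1\}^q$ there are probability vectors $w_a^\pm$ on $\mathcal B(a)$, with $w^\pm_a(a)\ge1-\alpha$, such that both Kullback–Leibler divergences between
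$$Q_a^\pm=\sum_bw_a^\pm(b)\,\mathcal N(x_b^\pm,1)$$
are at most $\kappa$.

**Lemma 1.** Suppose that a $(\Delta,\kappa)$-mask of length $q$ exists.

1. If $q\le s-1$ and $n\kappa\le0.1\log(p-q)$, then $\mathcal D\ge\Delta$ and $\mathcal E\ge\Delta/2$.
2. If $1\le q\le s$ and $n\kappa\le0.1\log2$, then $\mathcal E\ge\Delta/2$.

**Proof of Lemma 1:** For part 1, use $\theta\equiv1$ and the hypotheses $(u,0)+\Delta e_j$ for $q<j\le p$. Under hypothesis $j$, independently for each row $i$, replace its first $q$ entries $a$ by a draw from $w_a^\pm$. Take the sign to be that of $a_{ij}$. Then $y_i$ has law $Q_a^\pm$.

For part 2, use $\theta(b)=b_1$ and the two hypotheses $(u,0)\pm\Delta e_1$, with replacement laws $w_a^\pm$.

In each case there are $H\ge2$ hypotheses whose pairwise divergences are at most $0.1\log H$. Fano's inequality for $H\ge3$, and Pinsker's inequality for $H=2$, bound the average success probability of any test by $0.74$.

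The expected number of altered rows is at most $r/10$. Reset $\hat A=A$ if more than $r$ rows were altered. This gives an $(r,k)$-mechanism, and changes each law by at most $0.1$ in total variation. The average success probability is thus at most $0.84<0.9$. Finally, the hypotheses are at least $\sqrt2\Delta$ apart. In part 1 they have distinct supports, and their non-zero loads are at least $\Delta$. $\blacksquare$

**Lemma 2.** Let $Z\subset\mathbb R$ have $M+2$ points and diameter at most $R$. Label its points $+$ and $-$ alternately from left to right. Fix points $z^+,z^-$ with the indicated labels. Put $g=|z^+-z^-|$ and $Z_0=Z\setminus\{z^+,z^-\}$, and suppose that
$$\sum_{z\in Z_0}\frac g{|z-z^-|}\prod_{z'\in Z_0\setminus\{z\}}\frac{|z'-z^+|}{|z'-z|}\le\alpha.\tag{2}$$
Then there are probability measures $\nu^\pm$ on the points labelled $\pm$, with $\nu^\pm(z^\pm)\ge1-\alpha$, such that both divergences between $\nu^\pm*\mathcal N(0,1)$ are at most
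$$\frac{2^{M+2}e^{2R^2}}{(M+1)!}\,g^2R^{2M}.\tag{3}$$

**Proof of Lemma 2:** Let $\pi(z)=\prod_{z'\in Z\setminus\{z\}}|z-z'|^{-1}$. Up to an overall sign, the divided difference of a function $F$ over $Z$ is
$$\sum_{z\text{ labelled }+}\pi(z)F(z)-\sum_{z\text{ labelled }-}\pi(z)F(z).$$
It vanishes for $F\equiv1$. Hence both labels have the same total weight $W$, and $W\ge\pi(z^+)\ge1/(gR^M)$. Set $\nu^\pm(z)=\pi(z)/W$. The summand in (2) equals $\pi(z)/\pi(z^+)$, which proves the claim about $\nu^\pm(z^\pm)$.

Let $d=M+1$. By the Hermite–Genocchi formula [15], the divided difference of a smooth $F$ equals $E[F^{(d)}(\xi)]/d!$. Here $\xi$ lies in the convex hull of $Z$, and its law does not depend on $F$. Thus the two mixture densities differ by $\pm E[\varphi^{(d)}(y-\xi)]/(W\,d!)$, where $\varphi$ is the standard normal density.

Translate so that $z^-=0$. Then $|\xi|\le R$, and the density of $\nu^-*\mathcal N(0,1)$ is at least $\varphi/2$. Differentiate the identity $\int\varphi(y-\xi)\varphi(y-\xi')/\varphi(y)\,dy=e^{\xi\xi'}$ exactly $d$ times in each variable. This gives
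$$\int\frac{\varphi^{(d)}(y-\xi)^2}{\varphi(y)}\,dy=d!\sum_{i\ge0}\binom{d+i}i\frac{\xi^{2i}}{i!}\le d!\,2^de^{2R^2}.$$
By Jensen's inequality, the $\chi^2$ divergence is at most $2^{d+1}e^{2R^2}/(W^2d!)$. It dominates the Kullback–Leibler divergence, which gives (3). For the other direction, translate so that $z^+=0$. $\blacksquare$

In each application, $z^\pm=x_a^\pm$ and $g=2\Delta$. The set $Z$ consists of points $x_b^\pm$ with $b\in\mathcal B(a)$, labelled by their superscripts. The measures $\nu^\pm$ then supply the vectors $w_a^\pm$.

### Proof of Theorem 1

Let $(q,L)$ be $(s-1,\log p)$ or $(s,1)$. Put $N=N_{q,k}$ and $\gamma=\sqrt{L/n}$. Since $p-s+1\ge\sqrt p$, Lemma 1 reduces the theorem to finding a $(\Delta,\gamma^2/20)$-mask with $\Delta\ge c\psi_N(L)$.

If $\gamma\ge\alpha$ or $q=0$, use no flips and take $\Delta=\gamma/7$. The divergence is $2\Delta^2\le\gamma^2/20$, and $\psi_N(L)\le11\gamma$.

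Otherwise, for a small $c_1\le1$, set
$$\Delta=c_1\alpha^{1-1/N}\gamma^{1/N}\le\alpha,\qquad t=2N2^{(q+1)N}\Delta/\alpha,\qquad u_j=2^{j-1}t.$$
The $2^q$ centers are distinct and spaced $2t$ apart. Since $\Delta\le t/2$, points at different centers are at least $t$ apart.

Fix $a$ and $\theta$. Put both $x_a^+$ and $x_a^-$ in $Z$. For each other $b\in\mathcal B(a)$, include exactly one of $x_b^\pm$, chosen so that the labels alternate. Then $M=N-1$, and we may take $R=2^{q+1}t\le C$.

Each summand of (2) is at most $(2\Delta/t)2^{(q+1)N}=\alpha/N$. By (3), the divergences are at most
$$C\Delta^2(\Delta/\alpha)^{2N-2}=Cc_1^{2N}\gamma^2.$$
A sufficiently small $c_1$ completes the proof. $\blacksquare$

### Proof of the Lower Bounds in Theorem 3

Take $(q,L)$ and $\gamma$ as above. Constants may now depend on $f_{adv}$. Set
$$\Delta=c_1\gamma^{1/(2q-1)}\le1,\qquad\Gamma=2q9^q/\alpha,\qquad u_j=\Gamma^j\Delta.$$
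Fix $a$ and $\theta$. Flipping coordinate $j$ moves the center by $-2a_j\Gamma^j\Delta$. Call the result center $j$.

Let $j^*\ge2$ be the smallest index whose center is on the same side of $a\cdot u$ as center 1, if such an index exists. Put $x_a^\pm$ in $Z$, together with one point at each of the centers $1$ and $j^*$, and both points at every other center. Then $M\in\{2q-2,2q-1\}$.

The labels can be made to alternate. Flipping a coordinate $j\ge2$ does not change $\theta$, so all pairs in $Z$ have the same left-to-right order of labels. If $j^*$ exists, the two single points are adjacent and can be given that order too. Otherwise center 1 is alone on its side, and its point is chosen to continue the alternation.

A point at center $j$ has distance between $\Gamma^j\Delta$ and $3\Gamma^j\Delta$ from each of $z^\pm$. Points at distinct centers $j,l$ are at least $\Gamma^{\max(j,l)}\Delta$ apart. Hence a factor $|z'-z^+|/|z'-z|$ involving distinct centers is at most $3$. It is at most $3/\Gamma$ when $z'$ is at center 1.

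For a single point $z$, the summand in (2) is therefore at most $(2/\Gamma)3^{M-1}$. For a member of a pair at center $j$, we separate the factors of its partner and of center 1. The summand is then at most
$$\frac{2\Delta}{\Gamma^j\Delta}\cdot\frac{3\Gamma^j\Delta}{2\Delta}\cdot\frac3\Gamma\cdot3^{M-3}\le\frac{3^M}\Gamma.$$
So the sum is at most $M3^M/\Gamma\le\alpha$.

With $R=6\Gamma^q\Delta$, the bound (3) is at most $C\Delta^{4q-2}=Cc_1^{4q-2}\gamma^2$. Choose $c_1$ small and apply Lemma 1. $\blacksquare$

### Proof of Theorem 4

Let $t=m^{-3/2}/25$ and $\Delta=\alpha t/1000$. If $s\ge m+1$, take $q=m$ and $u_j=j^2t$.

Otherwise take $q=\lceil\log_2(2m^2)\rceil\le\min(k,s-1)$ and $u_j=2^{j-1}t$. The centers then form a progression with step $2t$ and at least $2m^2$ terms. Every center has at least $m^2$ others on one side of it.

In both cases, for every $a$ and $j\in[m]$, some $b\in\mathcal B(a)$ has $|b\cdot u-a\cdot u|=2j^2t$. Form $Z$ from $x_a^\pm$ and one point at each of these $m$ centers, with alternating labels. We have
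$$\prod_{j\in[m]\setminus\{l\}}\frac{j^2}{|j^2-l^2|}=\frac{2(m!)^2}{(m-l)!\,(m+l)!}\le2.$$
Using $(1-x/2)^{-1}\le e^x$ on $[0,1]$, the $l$th summand of (2) is at most
$$\frac{2\Delta}{l^2t}\prod_{j\ne l}\frac{j^2+\frac12}{|j^2-l^2|-\frac12}\le\frac{4\Delta}{l^2t}\exp\Big(\sum_j\frac1{2j^2}+\sum_{j\ne l}\frac1{(j-l)^2}\Big)\le\frac{4e^5\Delta}{l^2t}.$$
The sum is at most $1000\Delta/t=\alpha$.

Take $R=5m^2t=\sqrt m/5$. Since $(m+1)!\ge(m/e)^m$, the bound (3) is at most
$$16\Delta^2(0.08\,e^{1.08})^m\le16\Delta^2e^{-m}\le(0.1\log2)/n.$$
Lemma 1(1) completes the proof. $\blacksquare$

## Appendix C: Proofs of the Upper Bounds

**Lemma 3.** Under the assumptions of Theorem 2, $\beta^*$ satisfies $\mathsf{C0}$–$\mathsf{C2}$ with probability at least $0.9$.

**Proof of Lemma 3:** There are at most $(2p+1)^{2s}$ pairs $(T,a)$ with $|T|\le2s$. Each $|I_{T,a}|$ is binomial with mean at least $n4^{-s}$. By Chernoff's bound and $n\ge C\log p$, all of them are at least $n/(2\cdot4^s)$ with probability at least $0.96$. Condition on such an $A$, and on $\hat A$.

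For $T\supseteq\operatorname{supp}\beta^*$, let $\mu$ be the empirical law of $(\hat A\beta^*)_i$ over $i\in I_{T,a}$. Then $\mu\in\mathcal M_\varepsilon(\beta^*,a)$. Split $I_{T,a}$ into at most $2^s$ groups $G$ on which $(\hat A\beta^*)_i$ is constant. For $|\omega|\le\Omega$,
$$|\phi_{T,a}(\omega)-\hat\mu(\omega)|\le\frac Cn\sum_G|X_G(\omega)|,\qquad X_G(\omega)=\sum_{i\in G}\big(e^{\mathrm i\omega\eta_i}-e^{-\omega^2/2}\big).$$
The function $|X_G|$ is even, $X_G(0)=0$, and $E|X_G'(\omega)|^2\le n$. Hence $E\sup_{|\omega|\le\Omega}|X_G(\omega)|\le\Omega\sqrt n$. The bounded differences inequality gives
$$P\Big(\sup_{|\omega|\le\Omega}|X_G(\omega)|>(\Omega+x)\sqrt n\Big)\le e^{-x^2/2}.$$
Constraint $\mathsf{C1}$ involves at most $2^s(2p+1)^{2s}$ groups, and $\mathsf{C2}$ involves at most $4^s$. For large $K$, union bounds show that each constraint fails with probability at most $0.03$. $\blacksquare$

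**Test functions.** For $u\ne0$, put $\omega_u=1/\max(1,|u|)$. For a multiset $U$ of fewer than $\Omega$ non-zero reals, define
$$\chi_u(x)=\frac{\sin(\omega_u(u-x))}{\sin(\omega_uu)},\qquad f_U(x)=\sin x\prod_{u\in U}\chi_u(x),\qquad\Lambda_U=\prod_{u\in U}\frac2{\min(1,|u|)}.$$
Since $\sin x\ge5x/6$ on $[0,1]$, we have three facts.

- **(F1)** $\chi_u(0)=1$, $\chi_u(u)=0$, and $\chi_u$ is $(2/|u|)$-Lipschitz.
- **(F2)** $f_U$ is a combination of functions $e^{\mathrm i\omega x}$ with $|\omega|\le\Omega$, whose coefficients have total modulus at most $\Lambda_U$. Hence $|f_U'|\le\Omega\Lambda_U$, and $|\int f_U\,d\nu|\le\Lambda_U\sup_{|\omega|\le\Omega}|\hat\nu(\omega)|$ for every finite signed measure $\nu$.
- **(F3)** If $0\le g\le1$ and $|u|\ge4\Omega g$ for all $u\in U$, then $f_U(g)\ge(1-\frac1{2\Omega})^\Omega\sin g\ge g/3$.

The next lemma is deterministic, and is the main step.

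**Lemma 4.** Let $\beta,\beta'$ be $s$-sparse. Let $T$ and $J$ be the union and intersection of their supports, with $|J|\le q\le s$. Put $h=\beta'-\beta$ and $\Delta=\|h\|_1$.

Let $0<\varepsilon,\gamma\le c_0$, where $c_0=c_0(s)$ is sufficiently small. Suppose that for every $a\in\{\pm1\}^T$ there are $\mu_a\in\mathcal M_\varepsilon(\beta,a)$ and $\mu_a'\in\mathcal M_\varepsilon(\beta',a)$ whose Fourier transforms differ by at most $\gamma$ on $[-\Omega,\Omega]$. Then:

1. $\Delta\le C(\gamma+\varepsilon^{1-1/N}\gamma^{1/N})$ with $N=2N_{s,k}-1$.
2. If $k\ge s$ or $\varepsilon^2\le\gamma$, the same bound holds with $N=N_{q,k}$.
3. If $k=1$ and $q\ge4$, then $\Delta\le C\gamma^{1/(2q-1)}$.

**Proof of Lemma 4:** Assume $\Delta>0$, and choose $a$ with $a\cdot h=\Delta$. Comparing the dominant atoms of $\mu_a$ and $\mu_a'$ gives $|e^{\mathrm i\omega\Delta}-1|\le4\varepsilon+\gamma$ for $|\omega|\le1$. Taking $\omega=\min(1,1/\Delta)$ gives $\min(\Delta,1)\le8\varepsilon+2\gamma$. For $c_0\le1/40$, it follows that
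$$\Delta\le8\varepsilon+2\gamma\le1/4.\tag{4}$$

**Setup for parts 1 and 2.** If $\varepsilon\le\gamma$, both parts follow from (4). So assume $\gamma<\varepsilon$, which gives $\Delta\le10\varepsilon$. Translate all measures by $-a\cdot\beta$. Their possible atoms become
$$x_b=(b-a)\cdot\beta,\qquad x_b'=x_b+b\cdot h,$$
with $x_a=0$ and $x_a'=\Delta$. Put
$$\zeta=\Delta/(100\varepsilon),\qquad\rho=3^{-\Omega}\zeta.$$
For small $c_0$, we have $4\Omega\Delta\le\rho\le1$.

We will choose $U$ outside $[-\rho,\rho]$ with $|U|\le N-1<\Omega$. By (F1) and (F3), the function $f=f_U$ then satisfies
$$f(0)=0,\qquad f(\Delta)\ge\Delta/3,\qquad|f|\le\zeta\ \text{ on }[-\rho,\rho]\cup U.$$
It suffices to prove $\Delta\le C\Lambda_U\gamma$. Indeed, $\Lambda_U\le(2/\rho)^{N-1}$ then yields $\Delta^N\le C\varepsilon^{N-1}\gamma$.

If $|f|\le H$ on all atoms of $\mu_b$ and $\mu_b'$, then (F2) gives
$$|f(x_b')-f(x_b)|\le\Lambda_U\gamma+4\varepsilon H.\tag{5}$$

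**Part 1.** Let $U$ consist of the atoms of $\mu_a$ and $\mu_a'$ outside $[-\rho,\rho]$. The two dominant atoms lie inside this interval, so $|U|\le2N_{s,k}-2$. Applying (5) with $b=a$ and $H=\zeta$ gives $\Delta/3\le\Lambda_U\gamma+\Delta/25$.

**Part 2.** Let $\bar b$ agree with $b$ on $\operatorname{supp}\beta'$ and with $a$ elsewhere. Then
$$x'_{\bar b}=x'_b,\qquad x_{\bar b}=\sum_{j\in J}(b_j-a_j)\beta_j.\tag{6}$$
The set $V=\{x_{\bar b}:b\in\mathcal B(a)\}$ contains $0$ and has at most $N_{q,k}$ points. Take $U=V\setminus[-\rho,\rho]$, so that $|f|\le\zeta$ on $V$.

*Suppose $\varepsilon^2\le\gamma$.* By (6), every atom of $\mu_a$ or $\mu_a'$ is within $2\Delta$ of $V$. By (F2), we may use $H=\zeta+2\Delta\Omega\Lambda_U$ in (5) with $b=a$. This gives
$$\Delta/3\le\Lambda_U\gamma+\Delta/25+8\Omega\Lambda_U\varepsilon\Delta.$$
Since $\varepsilon\Delta\le10\varepsilon^2\le10\gamma$, the required bound follows.

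*Suppose $k\ge s$.* Now $V$ contains $x_{\bar b}$ for every $b\in\{\pm1\}^T$. Put
$$D=\max_b|f(x_b')-f(x_b)|\ge\Delta/3.$$
By (6), $|f(x_b')|\le\zeta+D$ for all $b$, and hence $|f(x_b)|\le\zeta+2D$. Apply (5) at a pattern attaining $D$, with $H=\zeta+2D$. We obtain
$$(1-8\varepsilon)D\le\Lambda_U\gamma+\Delta/25.$$
For $\varepsilon\le1/16$, the left side is at least $\Delta/6$. The required bound follows again.

**Part 3.** We now choose the pattern $a$ afresh. For any $a$, translate by $-a\cdot\beta$. The dominant atoms of $\mu_a$ and $\mu_a'$ are then $0$ and $g=a\cdot h$. Their other possible atoms are, respectively,
$$v_j=-2a_j\beta_j,\qquad v_j'=v_j+g_j,\qquad\text{where }g_j=g-2a_jh_j,\quad|g_j|\le\Delta.$$
Let $J_0=\{j:|\beta_j|>4\Omega\Delta\}$, which is a subset of $J$. We will take $U$ among the points $v_j,v_j'$ with $j\in J_0$. All these points have modulus at least $4\Omega\Delta$.

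It suffices to choose $a$ and $U$ such that $f=f_U$ satisfies
$$g\ge\Delta/3,\quad\Lambda_U\le C\Delta^{-(2q-2)},\quad f(v_j)\le C\Delta,\quad f(v_j')\ge-C\Delta\quad(j\in J_0).\tag{7}$$
To see this, note that for $j\notin J_0$ both atoms have modulus at most $9\Omega\Delta$. By (F1), $|f|\le C\Delta$ at those atoms. Also $f(g)\ge\Delta/9$ by (F3). For small $c_0$, we get
$$\Lambda_U\gamma\ge\int f\,d(\mu_a'-\mu_a)\ge(1-\varepsilon)\Delta/9-2C\varepsilon\Delta\ge\Delta/20,$$
and so $\Delta^{2q-1}\le C\gamma$.

*Case A: at most $q-1$ indices $j\in J_0$ have $|\beta_j|\le1/8$.* Take $a$ with $g=\Delta$, and let $U$ contain all $v_j,v_j'$ with $j\in J_0$. At most $2q-2$ of these points have modulus below $1/8$. Thus (7) holds.

*Case B: $|J_0|=q$, and $|\beta_j|\le1/8$ on $J_0$.* Relabel so that index 1 minimizes $|\beta_j|$ on $J_0$. Since $q\ge4$, another index of $J_0$, labelled 2, has $|h_2|\le\Delta/3$.

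Choose $a_j$ with $a_jh_j=|h_j|$ for $j\ne2$, and choose $a_2$ so that $v_1v_2>0$. Then $g,g_2\ge\Delta/3$ and $g+g_2=2\sum_{j\ne2}|h_j|$. Consequently,
$$\sum_{j\in\mathcal P}g_j\ge0\qquad\text{for every }\mathcal P\subseteq T\text{ containing }2.\tag{8}$$
This is immediate for $\mathcal P=\{2\}$. For larger $\mathcal P$, the sum is at least $g_2+g-2\sum_{j\ne2}|h_j|=0$.

Let $W$ be the multiset of the $2q-2$ points $v_j,v_j'$ with $j\in J_0\setminus\{1\}$. Form $U$ by adding $v_1$ to $W$ and deleting one point $z$ of $W$. Then $|U|=2q-2$, so the bound on $\Lambda_U$ holds. Only the inequalities at $v_1'$ and $z$ remain to be checked in (7).

Every $u\in U$ has $|u|\ge|v_1|/2$. So if $|x|\le3|v_1|$ and $x$ is within $\Delta$ of $U$, then (F1) gives
$$|f(x)|\le3|v_1|\cdot\frac{4\Delta}{|v_1|}\cdot13^\Omega=C\Delta.\tag{9}$$
This handles $v_1'$. If $|v_j|\le2|v_1|$ for some $j\in J_0\setminus\{1\}$, take $z=v_j'$ and use (9) again. If two points of $W$ coincide, take $z$ to be one of them, so that $f(z)=0$.

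In the remaining situation, the points of $W$ are distinct and have modulus greater than $|v_1|$. Let
$$\mathcal P=\{j\in J_0\setminus\{1\}:v_jv_1>0\},$$
which contains 2. List the points $v_j,v_j'$ with $j\in\mathcal P$ by increasing modulus as $z_1,\dots,z_{2|\mathcal P|}$. These are exactly the points of $W$ with the sign of $v_1$. Put $\lambda_l=1$ if $z_l$ is a primed point, and $\lambda_l=-1$ otherwise.

The points of $W\cup\{v_1\}$ lie in $[-1/2,1/2]$. For $u$ and $x$ in this interval, $\chi_u(x)$ has the sign of $1-x/u$. If we delete $z=z_l$, the negative factors $\chi_u(z_l)$ are exactly those with $u\in\{v_1,z_1,\dots,z_{l-1}\}$. Thus $f(z_l)$ has sign $(-1)^l\operatorname{sgn}v_1$, and (7) holds if this sign equals $\lambda_l$.

If this failed for every $l$, we would have
$$\sum_{j\in\mathcal P}g_j=\sum_l\lambda_lz_l=\sum_{l=1}^{2|\mathcal P|}(-1)^{l+1}|z_l|<0,$$
which contradicts (8). Hence some choice of $z$ satisfies (7). $\blacksquare$

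### Proof of Theorem 2 and of the Upper Bounds in Theorem 3

On the event of Lemma 3, both $\beta^*$ and $\hat\beta$ are feasible. The triangle inequality then supplies the hypothesis of Lemma 4 in one of two ways.

- If the supports differ, they share at most $s-1$ indices. Use $\mathsf{C1}$ on their union, with $q=s-1$ and $\gamma=2K\sqrt{\log p/n}$.
- If the supports agree, use $\mathsf{C2}$, with $q=s$ and $\gamma=2K/\sqrt n$.

The conditions $r\le cn$ and $n\ge C\log p$ ensure $\varepsilon,\gamma\le c_0$. If $r\le n^{3/4}$, then also $\varepsilon^2\le4\cdot16^s/\sqrt n\le\gamma$. Since $\|h\|_2\le\|h\|_1$, parts 2, 1 and 3 of Lemma 4 give the upper bounds on $\mathcal E$ in Theorems 2(1), 2(2) and 3, respectively.

For identification, both vectors also satisfy $\mathsf{C3}$. Distinct supports would force $\|\hat\beta-\beta^*\|_1\ge\tau$. This is impossible once $\tau$ exceeds the bound from the first case above, which proves the upper bounds on $\mathcal D$. The matching lower bounds were proved in Appendix B. $\blacksquare$
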